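# Minimax Excess Risk of Sparse Modal Regression with Mode-Invariant Skew Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression with mode-invariant skew-normal noise models the conditional mode at every skewness. For $N$ observations, $P$ features and $s$ active coefficients, Koyama, Kawashima and Fujisawa (2024) bounded the average excess risk of the penalized likelihood estimator by $s(\log N)^4\log(N\vee P)/N$ on a bounded parameter space. We show that the same estimator attains $\{s\log(eP/s)+\log N\}/N$ under weaker assumptions. We then construct an estimator whose guarantees hold with absolute constants on the whole parameter space, and whose slope error decreases as the skewness grows. Finally, we prove matching lower bounds. For sparse high-dimensional problems and most sign designs, the minimax excess risk has order $s\log P/N$ until the skewness reaches order $\{N/(s^2\log P)\}^{1/4}$. It then jumps to order $s^2\log P/N$.

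## 1 Introduction

Under normal noise, the accuracy of the Lasso (Tibshirani, 1996) is well understood. With suitable tuning and a restricted eigenvalue condition, it attains the minimax prediction rate $s\log(eP/s)/N$ (Bellec et al., 2018). Much less is known when the noise has an unknown skewness.

Koyama et al. (2024) combined the $\ell_1$ penalty with the mode-invariant skew-normal distribution of Fujisawa & Abe (2015). Their main result (Theorem 4, with Corollary 1 and Theorem 5) bounds the average excess risk and the estimation error by

$$O_{\mathbb P}\Big(\frac{s(\log N)^4\log(N\vee P)}{N}\Big)\quad\text{and}\quad O_{\mathbb P}\Big(s(\log N)^2\sqrt{\frac{\log(N\vee P)}{N}}\Big). \tag{1}$$

It assumes that the modes, the scale, the inverse scale and the skewness are bounded by a constant $K$, on which the hidden constants depend. Two questions remain: whether the factors of $\log N$ are necessary, and what happens under strong skewness. The second question is delicate because the noise approaches a half-normal distribution, which is not a regular model.

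We answer both questions:

- We remove the multiplicative factors of $\log N$ from (1) and obtain $\log(eP/s)$ in place of $\log P$. The estimator is unchanged, and neither the modes nor the individual feature values need to be bounded (Theorem 1).
- For models with an intercept, we give an estimator that needs no bound on the modes, the scale or the skewness. Its guarantees have absolute constants (Theorem 2).
- We show that this estimator is minimax on both sides of a critical skewness, at which the minimax excess risk jumps by a factor of $s$ (Theorem 3). In particular, the excess risk bound in (1) cannot hold uniformly in the skewness for any estimator.

Section 2 describes the model and the estimators. Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

## 2 Proposed Method

### 2.1 Skew Distribution

Let $\phi$ be the standard normal density, and let $r_\alpha$ be the inverse of

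$$q_\alpha(v):=v+\rho_\alpha\frac{\alpha v^2}{1+\sqrt{1+\alpha^2v^2}},\qquad \rho_\alpha:=1-\tfrac12e^{-\alpha^2}.$$

For $\psi=(\mu,\sigma,\alpha)\in\mathbb R\times(0,\infty)\times\mathbb R$, the density used by Koyama et al. (2024) is

$$f_\psi(y):=\frac1\sigma\phi\Big(r_\alpha\Big(\frac{y-\mu}{\sigma}\Big)\Big).$$

Its mode is $\mu$. We write $F_\psi$ for its distribution function and $\ell_\psi:=-\log f_\psi$. Changing the sign of $\alpha$ reflects the density about $\mu$.

For $\alpha\ne0$, we define the *edge* and the *width* by

$$\xi:=\mu-\sigma\rho_\alpha/\alpha,\qquad w:=\alpha^{-2},$$

and we set $w=\infty$ for $\alpha=0$. When $|\alpha|$ is large, the density rises from nearly zero to nearly its maximum within a distance of order $\sigma w$ from $\xi$. The triple $(\xi,\sigma,w)$ and the sign of $\alpha$ determine $\psi$.

### 2.2 Problem Description

We observe $y_n=X_n^\top\beta^0+e_n$ for $n=1,\dots,N$, where $N\ge2$. The $X_n\in\mathbb R^P$ are fixed, and the $e_n$ are independent with density $f_{(0,\sigma^0,\alpha^0)}$. Let $\mathbf X$ be the design matrix, $\bar X$ its average row, and $\mathbf u_p$ the $p$-th unit vector. We write $\langle a,b\rangle_N:=N^{-1}\sum_na_nb_n$ and $\|a\|_N^2:=\langle a,a\rangle_N$.

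The excess risk is $\mathcal E(\psi\mid\psi^0):=\mathrm{KL}(f_{\psi^0}\|f_\psi)$. For $\theta=(\beta,\sigma,\alpha)$, the average excess risk is

$$\bar{\mathcal E}(\theta\mid\theta^0):=\frac1N\sum_{n=1}^N\mathcal E\big((X_n^\top\beta,\sigma,\alpha)\mid(X_n^\top\beta^0,\sigma^0,\alpha^0)\big).$$

The estimator of Koyama et al. (2024) minimizes

$$\frac1N\sum_{n=1}^N\ell_{(X_n^\top\beta,\sigma,\alpha)}(y_n)+\lambda\|\beta\|_1. \tag{2}$$

**Assumption 1.** *Every column of $\mathbf X$ has $\|\cdot\|_N\le1$. The support of $\beta^0$ lies in a set $\mathcal S$ with $\#\mathcal S\le s$, where $1\le s\le P$. For some $\kappa\in(0,1]$, we have $\|\mathbf X\Delta\|_N\ge\kappa\|\Delta\|_2$ whenever $\|\Delta_{\mathcal S^c}\|_1\le6\|\Delta_{\mathcal S}\|_1$.*

This is the restricted eigenvalue condition of Koyama et al. (2024), with normalized columns. For unbounded skewness we also use bounded features, as they do, and an intercept.

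**Assumption 2.** *We have $|X_{np}|\le1$ and $X_{n1}=1$ for all $n$ and $p$, and $1\in\mathcal S$.*

Throughout,
$$d:=s\log(eP/s)+\log N,\qquad \tau_*:=\tau\wedge(1-\tau),\qquad H_K:=[1/K,K]\times[-K,K].$$
The positive constants $c,C$ are absolute, while $c_K,C_K$ depend only on $K$. Their values may change between occurrences.

### 2.3 Optimization

Our estimator for unbounded skewness requires at most $2N$ linear programs and a search over three scalars. It uses absolute constants $A_1,A_2,A_3\ge1$, chosen in Appendix D. Let $\varrho_\tau(x):=x(\tau-\mathbb 1\{x<0\})$ and

$$\zeta:=\frac{A_2}{\kappa^2}\sqrt{\frac dN},\qquad\epsilon:=9s\zeta^2,\qquad\mathcal T:=\Big\{\frac j{2N}:j\in\mathbb Z\Big\}\cap[\epsilon,1-\epsilon]. \tag{3}$$

**Algorithm 1** (input: the data, $s$ and $\kappa$)

1. For each $\tau\in\mathcal T$, let $\tilde\beta_\tau$ minimize
$$\frac1N\sum_n\varrho_\tau(y_n-X_n^\top\beta)+A_1\sqrt{\frac{\tau_*d}{sN}}\,\|\beta\|_1,$$
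and put $b_\tau:=\bar X^\top\tilde\beta_\tau$.
2. Find $\check\psi$ with $|F_{\check\psi}(b_\tau)-\tau|\le2\zeta\sqrt{\tau_*}$ for all $\tau\in\mathcal T$. If none exists, take $\check\psi=(0,1,0)$.
3. If $\check w\ge A_3\sqrt\epsilon$, put $\hat\psi:=\check\psi$. Otherwise, keep $\check\sigma$ and the sign of $\check\alpha$, and define $\hat\psi$ by the *edge correction*
$$\hat w:=\check w+A_3\epsilon,\qquad\hat\xi:=\check\xi-\operatorname{sgn}(\check\alpha)A_3\check\sigma\sqrt{\epsilon\hat w}.$$
4. Let $\hat\tau$ be the smallest element of $\mathcal T$ that is at least $\hat w\wedge\frac12$. If $\hat\alpha<0$, replace it by $1-\hat\tau$. Return $\hat\sigma$, $\hat\alpha$ and $\hat\beta:=\tilde\beta_{\hat\tau}+(\hat\mu-b_{\hat\tau})\mathbf u_1$.

Step 4 takes the slopes from a quantile near the edge, where the data are most informative. Step 3 moves a sharp edge outward, because a single row whose fitted edge lies too far inward can dominate the average excess risk.

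### 2.4 Related Work

The bounds (1) rest on the theory of Städler et al. (2010) for non-convex likelihoods. Van de Geer (2013) removed the extra logarithms from that theory under a componentwise Lipschitz condition, reaching $\lambda\asymp\sqrt{\log P/N}$. Her exponential probability bounds use sub-Gaussian envelopes. Van de Geer et al. (2025) obtained the rate $s\log P/N$ for log-concave noise with unknown scale, when the shape is fixed and known and $s\ll\sqrt{N/\log P}$. Neither work gives guarantees that are uniform as an unknown shape approaches a non-regular limit.

Several of our tools come from earlier work. The factor $\log(eP/s)$ comes from the localized form of Maurey's argument in Bellec (2019). Step 1 is the penalized quantile regression of Belloni & Chernozhukov (2011), and regression at extreme levels was studied by Chernozhukov (2005). Our lower bound uses the second-moment method for sparse mixtures (Ingster et al., 2010). It builds on the known difficulty of inference on dense linear functionals of sparse vectors (Cai & Guo, 2017; Collier et al., 2017). To our knowledge, the resulting jump in excess risk has not been described before.

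## 3 Theoretical Results

We first describe the likelihood for bounded skewness and near the half-normal limit. We then give the upper and lower bounds.

### 3.1 Basic Properties of Likelihood

Let $h^2(f,g):=\int(\sqrt f-\sqrt g)^2$, so that $h^2\le\mathrm{KL}$.

**Proposition 1.**

(a) *If $(\sigma,\alpha),(\sigma^0,\alpha^0)\in H_K$, then $c_K\le\partial_\mu^2\ell_\psi\le C_K$ and $\mathcal E(\psi\mid\psi^0)\le C_K\|\psi-\psi^0\|_2^2$. On compact parameter sets, each derivative of $\ell_\psi(y)$ in $\psi$ is bounded by a polynomial in $|y|$.*

(b) *For each $\alpha_\infty\in\mathbb R$, the ratio $\sup_{|y|\le2}|F_\psi(y)-F_{\psi'}(y)|/\|\psi-\psi'\|_2$ is bounded away from zero for $\psi\neq\psi'$ near $(0,1,\alpha_\infty)$. The ratio $h(f_\psi,f_{\psi'})/\|\psi-\psi'\|_2$ is bounded away from zero on every compact parameter set.*

**Remark 1.** At $\psi=(0,1,0)$, the score for $\alpha$ is $y^3/4$. The quadratic envelope in Proposition 1 of Koyama et al. (2024) is therefore unavailable at this point. Our proofs do not use it.

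### 3.2 Excess Risk and Margin

Near the half-normal limit, the direction of an error in the edge matters.

**Proposition 2.** *There are absolute constants $c_1>0$ and $w_*\in(0,1/8)$ with the following property. Let $\alpha,\alpha^0>0$, $(\xi^0,\sigma^0)=(0,1)$, $w^0\le w_*$, $|\xi|\le1$ and $\sigma\in[1/2,2]$.*

(a) *If $w^0/2\le w\le2w^0$ and $\xi\le c_1(w^0)^{3/2}$, then*
$$\mathcal E(\psi\mid\psi^0)\le C\Big\{\frac{\xi^2+(w-w^0)^2}{w^0}+(\sigma-1)^2\Big\}.$$

(b) *If $w^0\le w\le w_*$ and $\xi\le-w$, then $\mathcal E(\psi\mid\psi^0)\le C\{|\xi|+(\sigma-1)^2\}$.*

Part (a) tolerates inward errors of order $w^{3/2}$, much less than the width $w$. This scale determines the critical skewness. The next proposition is a margin condition that is uniform in $\alpha$. In it, $\zeta$ and $\epsilon$ are arbitrary numbers, not necessarily those of (3).

**Proposition 3.** *There are absolute constants $c,C,C_*$ with the following property. Let $0<\zeta\le\sqrt\epsilon$, $\epsilon\le c$, $\sigma^0=1$ and $\alpha^0\ge0$. Suppose that*
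$$|F_\psi(y)-F_{\psi^0}(y)|\le\zeta\sqrt{F_{\psi^0}(y)_*}\quad\text{whenever }F_{\psi^0}(y)_*\ge\epsilon. \tag{4}$$

(a) *If $w^0\ge w_*$, then $\|\psi-\psi^0\|_2\le C\zeta$.*

(b) *If $C_*\epsilon\le w^0<w_*$, then $\alpha>0$, $|\xi-\xi^0|+|w-w^0|\le C\zeta\sqrt{w^0}$ and $|\sigma-1|\le C\zeta$.*

(c) *If $w^0<C_*\epsilon$, then $\alpha>0$, $|\xi-\xi^0|+w\le C\epsilon$ and $|\sigma-1|\le C\sqrt\epsilon$.*

### 3.3 Convergence Rate

**Theorem 1.** *Suppose that Assumption 1 holds, $(\sigma^0,\alpha^0)\in H_K$ and $\lambda\ge C_K\sqrt{d/(sN)}$. With probability at least $1-e^{-d}$, every $\hat\theta\in\mathbb R^P\times H_K$ at which (2) is no larger than at $\theta^0$ satisfies*
$$\bar{\mathcal E}(\hat\theta\mid\theta^0)+\lambda\|\hat\beta-\beta^0\|_1\le C_K\lambda^2s/\kappa^2.$$
*In particular, the smallest admissible $\lambda$ gives*
$$\bar{\mathcal E}(\hat\theta\mid\theta^0)\le\frac{C_Kd}{\kappa^2N},\qquad\|\hat\beta-\beta^0\|_1\le\frac{C_K}{\kappa^2}\sqrt{\frac{sd}N}. \tag{5}$$

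This covers the minimizer studied by Koyama et al. (2024). It improves the two rates in (1) by at least $(\log N)^4$ and $(\log N)^2$, and its failure probability is below $1/N$. The next theorem removes $K$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $\epsilon\le c$ in (3). For every $\sigma^0>0$ and $\alpha^0\in\mathbb R$, with probability at least $1-e^{-d}$, the output of Algorithm 1 satisfies*
$$\bar{\mathcal E}(\hat\theta\mid\theta^0)\le\begin{cases}Cd/(\kappa^4N)&\text{if }(\alpha^0)^4\epsilon\le c,\\[2pt] Csd/(\kappa^4N)&\text{for every }\alpha^0.\end{cases}$$
*On the same event, $\|\hat\beta-\beta^0\|_1\le C\sigma^0\sqrt\epsilon$, and the slopes $\beta_{-1}:=(\beta_2,\dots,\beta_P)$ satisfy*
$$\|\hat\beta_{-1}-\beta^0_{-1}\|_1\le C\sigma^0\Big(\frac{\sqrt\epsilon}{1+|\alpha^0|}+\epsilon\Big). \tag{6}$$

Here $\epsilon\asymp sd/(\kappa^4N)$. For fixed $\kappa$, the condition $\epsilon\le c$ eventually holds whenever the estimation bound in (1) tends to zero. Under strong skewness, the rate in (6) is the square of the usual rate $\sqrt\epsilon$.

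### 3.4 Feature Selection

Bound (6) immediately gives a beta-min condition that weakens as the skewness grows.

**Corollary 1.** *On the event of Theorem 2, $\hat\beta_p\ne0$ for every $p\ge2$ such that $|\beta_p^0|$ exceeds the right-hand side of (6).*

### 3.5 Minimax Optimality

A *sign design* has first column equal to one and all other entries in $\{-1,1\}$. For $K\in[0,\infty]$, let $\Theta_K$ be the set of $\theta$ with at most $s-1$ non-zero slopes and $|\alpha|\le K$. Given a design, let $\mathcal R_K$ be the infimum of all $R$ for which some estimator $\hat\theta$ satisfies
$$\inf_{\theta^0\in\Theta_K}\mathbb P_{\theta^0}\big(\bar{\mathcal E}(\hat\theta\mid\theta^0)\le R\big)\ge0.9.$$
The estimator may take any value in $\mathbb R^P\times(0,\infty)\times\mathbb R$.

**Theorem 3.** *Suppose that $N\le P$, $2\le s\le P^{1/3}$ and $s^2(\log P)(\log N)^6\le cN$. Let*
$$K_*:=\Big(\frac N{s^2\log P}\Big)^{1/4}.$$
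*At least 98% of all sign designs have the following properties, with absolute constants.*

(a) *Assumption 1 holds with $\kappa^2=1/2$ for every $\mathcal S$ of size at most $s$.*

(b) *The minimax excess risk satisfies*
$$\mathcal R_K\asymp\frac{s\log P}N\quad(K\le cK_*),\qquad\mathcal R_K\asymp\frac{s^2\log P}N\quad(CK_*\le K\le\infty).$$
*Algorithm 1 attains both rates without knowing $K$.*

(c) *For every known $(\sigma^0,\alpha^0)$ and every estimator, there is a $\beta^0$ with $s-1$ non-zero slopes such that, with probability at least $1/2$,*
$$\|\hat\beta_{-1}-\beta_{-1}^0\|_1\ge\frac{c\,\sigma^0s}{1+|\alpha^0|}\sqrt{\frac{\log P}N}.$$

By (c), the bound (6) is optimal for every $|\alpha^0|\le K_*^2$.

**Remark 2.** The second lower bound in (b) uses only $\sigma^0=1$ and $|X_n^\top\beta^0|\le1$. Take $P=N^2$ and the largest admissible $s$, so that $K_*\asymp(\log N)^{3/2}$. It follows that, for large $K$, no estimator satisfies the first bound in (5) with $C_K<\exp(cK^{2/3})$.

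## 4 Conclusion

The multiplicative factors of $\log N$ in (1) are unnecessary, whereas a restriction on the skewness is necessary for the usual sparse rate. In the setting of Theorem 3, that rate persists up to skewness of order $K_*$, and beyond it the excess risk is larger by a factor of order $s$. The slopes nevertheless become easier to estimate.

Algorithm 1 uses $s$ and $\kappa$, and we have not made its constants explicit. The behavior of $\mathcal R_K$ between $cK_*$ and $CK_*$ remains open, as does the optimality of (6) for $|\alpha^0|\gg K_*^2$.

## A Bounds near the Edge

Let $\rho:=1-e^{-1/w}/2$, and let $v_w$ be the inverse of $p_w(v):=v+\rho\sqrt{v^2+w}$. Put $g_w:=\phi\circ v_w$ and $L(z,w):=v_w(z)^2/2$. For $\alpha>0$, we have $f_\psi(y)=\sigma^{-1}g_w((y-\xi)/\sigma)$.

**Proposition 4.** *Let $w$ be sufficiently small, $Z\sim g_w$ and $i+j\le2$.*

(a) *For $z\ge w^2$, we have $L\le(\frac18+Cw)(z^2+w^2/z^2)$ and*
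$$|z^i\partial_z^i\partial_w^jL|\le C\big(z^2+\mathbb 1\{j\ge1\}+w^{2-j}/z^2\big).$$

(b) *For all $z$, $|\partial_z^i\partial_w^jL|\le e^{C/w}(1+z^2)$. For $z\le0$, $|v_w(z)|\ge2|z|e^{1/w}$.*

(c) *For $w^2\le z\le w$, we have $w/(4z)\le-v_w(z)\le w/z$ and*
$$\mathbb E[(1+Z^4)\mathbb 1\{Z\le z\}]\le Ce^{-w^2/(64z^2)}.$$

(d) *We have $\mathbb Ev_w(Z)^2=1$, $\mathbb EZ^2\le4+w$, and $\mathbb E[Z^{-k}\mathbb 1\{Z\ge w^2\}]\le Cw^{1-k}$ for $k=2,4,6$.*

*Proof.* Solving a quadratic equation gives
$$v_w(z)=\frac{z-\rho\sqrt{z^2+(1-\rho^2)w}}{1-\rho^2}.$$
Since $1-\rho^2\ge e^{-1/w}/2$, the first bound in (b) follows by differentiation. The second follows from $p_w(v)\ge-(1-\rho)|v|$.

For $z>0$, the same formula reads
$$v_w(z)=\Big(z-\frac{\rho^2w}z\Big)M,\qquad M:=\Big(1+\rho\sqrt{1+(1-\rho^2)w/z^2}\Big)^{-1}. \tag{7}$$
On $z\ge w^2$, the quantities $1-\rho$ and $(1-\rho^2)w/z^2$, and their images under $z^i\partial_z^i\partial_w^j$, are $O(w^{-C}e^{-1/w})$. Hence $|M-\frac12|\le w$ and $|z^i\partial_z^i\partial_w^jM|\le C$. Part (a) now follows from $2L=(z^2-2\rho^2w+\rho^4w^2/z^2)M^2$ and $2w\le z^2+w^2/z^2$.

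The bounds on $v_w$ in (c) also follow from (7). The variable $V=v_w(Z)$ has density $\phi p_w'\le2\phi$, and $|Z|\le2|V|+1$. Thus $\mathbb E[(1+Z^4)\mathbb 1\{V\le-t\}]\le Ce^{-t^2/4}$ for $t\ge0$. Taking $t=w/(4z)$ proves (c).

Since $p_w'-1$ is odd, $\mathbb EV^2=1$. Integration by parts gives $\mathbb EZ^2=\frac13\int vp_w^3\phi=1+\rho^2(3+w)$. For the negative moments, use $g_w(z)\le\phi(w/(4z))$ on $[w^2,w]$ and $g_w\le1$ on $[w,\infty)$. ∎

## B Proof of Propositions

### B.1 Proof of Proposition 1

(a) Put $v=r_\alpha(u)$ and $t=\alpha v/\sqrt{1+\alpha^2v^2}$. Then $q_\alpha'(v)=1+\rho_\alpha t$, and
$$\frac{d^2}{du^2}\frac{r_\alpha(u)^2}2=\frac{1+\rho_\alpha t^3}{(1+\rho_\alpha t)^3}.$$
This gives the curvature bounds, as in Theorem 1 of Koyama et al. (2024).

For bounded $\alpha$, the derivatives of $q_\alpha(v)$ grow polynomially and $q_\alpha'$ is bounded away from zero. Implicit differentiation gives the polynomial bounds. The bound on $\mathcal E$ follows from Taylor's theorem if $|\mu-\mu^0|\le1$. Otherwise it follows from $|\ell_\psi(y)|\le C_K\{1+(y-\mu)^2\}$.

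(b) The density determines $\mu$ through its mode, $\sigma$ through its maximum, and then $q_\alpha$. Since $q_\alpha(1)$ has a positive derivative in $\alpha$, the model is identifiable.

At $(0,1,\alpha)$ and $y=q_\alpha(v)$, the three scores are
$$v/q_\alpha',\qquad vq_\alpha/q_\alpha'-1,\qquad v\,\partial_\alpha q_\alpha/q_\alpha'.$$
Suppose that a linear combination vanishes on $[-2,2]\supset q_\alpha([0,1])$. Setting $v=0$ shows that the second coefficient is zero. Dividing by $v$ and letting $v\to0$ shows that the first is zero. Setting $v=1$ then shows that the third is zero.

Thus the $C^1$ map $\psi\mapsto F_\psi\in C[-2,2]$ has an injective derivative at $(0,1,\alpha)$, which proves the first claim. The second follows by affine equivariance, identifiability, compactness and $\|F_\psi-F_{\psi'}\|_\infty\le h(f_\psi,f_{\psi'})$. ∎

### B.2 Proof of Proposition 2

Let $Z\sim g_{w^0}$. By Proposition 4(d),
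$$\mathcal E(\psi\mid\psi^0)=\log\sigma-\tfrac12+\mathbb EL\big((Z-\xi)/\sigma,w\big). \tag{8}$$

(a) Let $D^2$ be the expression in braces. Join $(0,1,w^0)$ to $(\xi,\sigma,w)$ by the segment $(t\xi,\sigma_t,w_t)$, and put $z=(Z-t\xi)/\sigma_t$. The excess risk and its derivative in $t$ vanish at $t=0$. Proposition 4(b) justifies differentiation under the expectation, so it suffices to show $\mathbb E|\ddot L|\le CD^2$. Here dots denote derivatives in $t$, and
$$|\dot z|\le CD(\sqrt{w^0}+|z|),\qquad|\ddot z|\le CD^2(\sqrt{w^0}+|z|),\qquad|\dot w_t|\le D\sqrt{w^0}.$$

On $\{Z\ge2c_1(w^0)^{3/2}\}$, we have $z\ge Z/4\ge w_t^2$, provided that $w_*$ is small in terms of $c_1$. The chain rule and Proposition 4(a) give
$$|\ddot L|\le CD^2\big\{1+z^2+w^0/z^2+(w^0)^3/z^4\big\}.$$
By Proposition 4(d), this event contributes at most $CD^2$.

On the complement, Proposition 4(b) gives $|\ddot L|\le D^2e^{C/w^0}(1+Z^4)$, where $C$ does not depend on $c_1$. By Proposition 4(c), the contribution is at most
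$$CD^2\exp\Big(\frac C{w^0}-\frac1{256c_1^2w^0}\Big).$$
It remains to choose $c_1$ small and then $w_*$ small.

(b) Put $z=(Z-\xi)/\sigma$. On $\{Z\ge0\}$ we have $z\ge w/2$. The density of $z$ is bounded, so $\mathbb E[z^{-2}\mathbb 1\{Z\ge0\}]\le C/w$. Also, $\mathbb Ez^2\le4/\sigma^2+C|\xi|$. By Proposition 4(a), this event contributes at most $1/(2\sigma^2)+C|\xi|$ to the expectation in (8).

By Proposition 4(b) and (c), the event $\{Z<0\}$ contributes at most $C\exp\{C/w-1/(64w^2)\}\le Cw$. Finally, $\log\sigma-\frac12+1/(2\sigma^2)\le C(\sigma-1)^2$. ∎

### B.3 Proof of Proposition 3

If no suitable constants existed, there would be a sequence of counterexamples with $\epsilon\to0$ and $C\to\infty$. It therefore suffices to show that every sequence with $\epsilon\to0$ has a subsequence along which the conclusions hold with some constant. We may assume $\epsilon/w^0\to0$ for (b), and $w^0=O(\epsilon)$ for (c). We pass to subsequences freely.

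*Step 1: consistency.* By (4) and monotonicity,
$$|F_\psi-F_{\psi^0}|\le\zeta\sqrt{(F_{\psi^0})_*}+2\epsilon\quad\text{everywhere}. \tag{9}$$
Take $\mu^0=0$ and $\alpha^0\to\alpha_\infty\in[0,\infty]$. As $\alpha\to\pm\infty$, $f_{(0,1,\alpha)}(y)$ converges almost everywhere to $\phi(y/2)\mathbb 1\{\pm y\ge0\}$. The family remains identifiable when these two limits are added. By (9) and the convergence of types theorem, $\psi\to(0,1,\alpha_\infty)$.

If $\alpha_\infty<\infty$, then (4) eventually applies on $[-2,2]$, and Proposition 1(b) gives $\|\psi-\psi^0\|_2=O(\zeta)$. This proves (a). It also proves (b) in this case, because then $\alpha_\infty>0$ and the change of coordinates is smooth.

From now on, let $\alpha_\infty=\infty$ and translate so that $\xi^0=0$. Then $\alpha>0$ eventually, and $(\xi,\sigma,w)\to(0,1,0)$.

*Step 2: the scale of the edge.* Put $m=|\xi|+w+w^0$. Suppose that $m/\epsilon\to\infty$ and $(\xi,w,w^0)/m\to(u,k,k^0)$. By (7), Proposition 4(c) and bounded convergence,
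$$\frac{F_\psi(mx)}m\to\int_{-\infty}^x\phi\Big(\frac k{2(t-u)}\Big)\mathbb 1\{t>u\}\,dt.$$
The same holds for $\psi^0$ with $(0,k^0)$ in place of $(u,k)$. By (9), the two limits coincide. Hence $u=0$ and $k=k^0=1/2$.

In case (c), this contradicts $w^0=O(\epsilon)$, so $m=O(\epsilon)$. In case (b), it shows that $\xi/w^0\to0$ and $w/w^0\to1$.

*Step 3: the rate at the edge in (b).* By (7), $\Gamma_w(x):=g_w(wx)$ is $C^1$ in $(w,x)$ for $x>0$, up to $w=0$. Moreover, $\Gamma_0(x)=\phi(1/(2x))$. Now put
$$u=\xi/w^0,\qquad k=\sigma w/w^0,\qquad\delta=|u|+|k-1|+|\sigma-1|\to0.$$
Then $f_\psi(w^0x)=\sigma^{-1}\Gamma_w((x-u)/k)$, and $|w-w^0|=w^0|k/\sigma-1|=o(\delta)$. Uniformly on $[1,2]$,
$$(f_\psi-f_{\psi^0})(w^0x)=-\Gamma_0(x)\Big\{\sigma-1+\frac u{4x^3}+\frac{k-1}{4x^2}\Big\}+o(\delta).$$
The functions $1,x^{-3},x^{-2}$ are linearly independent. Integrating from $1$ to $x$ therefore gives
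$$c\,\delta w^0\le\sup_{x\in[1,2]}|F_\psi-F_{\psi^0}|(w^0x)\le C\zeta\sqrt{w^0}.$$
The last inequality is (4), since $F_{\psi^0}(w^0x)\asymp w^0\gg\epsilon$. Thus $|\xi|+|w-w^0|=O(\zeta\sqrt{w^0})$.

*Step 4: the scale parameter.* By (7), $\int_1^2f_\psi$ is $C^1$ in $(\xi,\sigma,w)$ up to $w=0$. Its derivative in $\sigma$ at $(0,1,0)$ is $\int_1^2(y^2/4-1)\phi(y/2)\,dy\ne0$. By (4), $|\int_1^2(f_\psi-f_{\psi^0})|\le2\zeta$. Hence $|\sigma-1|=O(\zeta+|\xi|+|w-w^0|)$, which finishes (b) and (c). ∎

## C Proof of Theorem 1

### C.1 Preliminary Inequalities

Let $\|\Delta\|_*:=\|\mathbf X\Delta\|_N\vee s^{-1/2}\|\Delta\|_1$. Let $\mathcal M$ be the set of averages of $s$ vectors, with repetition, from $\{0,\pm\sqrt s\,\mathbf u_1,\dots,\pm\sqrt s\,\mathbf u_P\}$. Then $\#\mathcal M\le\binom{2P+s}s\le e^{3d}$. For all $a\in\mathbb R^N$ and $\Delta\in\mathbb R^P$,
$$|\langle a,\mathbf X\Delta\rangle_N|\le3\|\Delta\|_*\max_{m\in\mathcal M}\frac{|\langle a,\mathbf Xm\rangle_N|}{1+\|\mathbf Xm\|_N}. \tag{10}$$
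Indeed, if $\|\Delta\|_*\le1$, then $\Delta$ is the mean of a distribution on these $2P+1$ vectors. The average $m$ of $s$ independent draws has $\mathbb Em=\Delta$ and $\mathbb E\|\mathbf Xm\|_N^2\le2$. Taking expectations gives (10).

Next, if $\beta$ is supported on $\mathcal S$, then
$$\|\beta+\Delta\|_1-\|\beta\|_1\ge\|\Delta\|_1-2\|\Delta_{\mathcal S}\|_1\ge\tfrac57\|\Delta\|_1-\frac{2\sqrt s}\kappa\|\mathbf X\Delta\|_N. \tag{11}$$
The last step uses Assumption 1 inside its cone, and $\|\Delta_{\mathcal S}\|_1\le\|\Delta\|_1/7$ outside it.

### C.2 Main Argument

Write $\eta=(\sigma,\alpha)$. Take an $e^{-2d}$-net of $H_K$ with at most $e^{C_Kd}$ points. For $\eta$ in the net, let $\mu_\eta$ minimize $\mu\mapsto\mathbb E\ell_{(\mu,\eta)}(e_1)$. By Proposition 1(a), $|\mu_\eta|\le C_K$. The variables $a_{\eta,n}:=\partial_\mu\ell_{(\mu_\eta,\eta)}(e_n)$ are centered. They are also $C_K$-sub-Gaussian, being Lipschitz functions of the sub-Gaussian $e_n$.

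Let $G$ be a polynomial envelope for $\nabla_\eta\ell$ and $\nabla_\eta\partial_\mu\ell$ on $[-C_K,C_K]\times H_K$. Each of the following statements holds, simultaneously over the net and over $\Delta$, with probability at least $1-e^{-2d}$:
$$\frac1N\sum_n(\ell_{(\mu_\eta,\eta)}-\ell_{(0,\eta^0)})(e_n)\ge c_K(\mu_\eta^2+\|\eta-\eta^0\|_2^2)-\frac{C_Kd}N,$$
$$|\langle a_\eta,\mathbf X\Delta-\mu_\eta\mathbf 1\rangle_N|\le C_K\sqrt{d/N}\,(\|\Delta\|_*+|\mu_\eta|),$$
$$\|G(e)\|_N\le C_Ke^d.$$
For the first, the square root of the likelihood ratio has mean at most $e^{-Nh^2/2}$. Apply Markov's inequality, Proposition 1(b) and a union bound. The second follows from (10) and sub-Gaussian tails, and the third from Markov's inequality. All three hold with probability at least $1-e^{-d}$.

Let $\Delta=\hat\beta-\beta^0$, and let $\eta$ be the net point nearest to $\hat\eta$. Strong convexity gives
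$$\ell_{(t,\hat\eta)}\ge\ell_{(\mu_\eta,\hat\eta)}+(t-\mu_\eta)\partial_\mu\ell_{(\mu_\eta,\hat\eta)}+c_K(t-\mu_\eta)^2.$$
Evaluate this at $e_n$ with $t=X_n^\top\Delta$, and average over $n$. Replacing $\hat\eta$ by $\eta$ on the right costs at most $C_Ke^{-d}(1+\|\mathbf X\Delta-\mu_\eta\mathbf 1\|_N)$, and $e^{-d}\le1/N$. By the three statements and Young's inequality, the unpenalized loss at $\hat\theta$ minus that at $\theta^0$ is at least
$$c_K\big(\|\mathbf X\Delta\|_N^2+\|\hat\eta-\eta^0\|_2^2\big)-\frac{C_Kd}N-C_K\sqrt{\frac d{sN}}\|\Delta\|_1.$$
The condition on $\lambda$ bounds the last term by $\lambda\|\Delta\|_1/2$. Adding the penalty and using (11), we obtain
$$c_K\big(\|\mathbf X\Delta\|_N^2+\|\hat\eta-\eta^0\|_2^2\big)+\tfrac3{14}\lambda\|\Delta\|_1\le\frac{C_Kd}N+\frac{2\lambda\sqrt s}\kappa\|\mathbf X\Delta\|_N.$$
Young's inequality and Proposition 1(a) give the theorem. ∎

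## D Proof of Theorem 2

By scaling and reflection, we may assume $\sigma^0=1$ and $\alpha^0\ge0$. Let $Q$ be the quantile function of the noise, and let $J(\tau)$ be its density at $Q(\tau)$. The density is log-concave by Proposition 1(a), so $J$ is concave. Its maximum is $\phi(0)$. Put
$$\psi^0:=(\bar X^\top\beta^0,1,\alpha^0),\qquad\Delta_\tau:=\tilde\beta_\tau-\beta^0-Q(\tau)\mathbf u_1.$$

### D.1 Preliminary Proposition

**Proposition 5.** *For suitable $A_1,A_2$, with probability at least $1-e^{-d}$, all $\tau\in\mathcal T$ satisfy*
$$\|\Delta_\tau\|_*\le\zeta\sqrt{\tau_*}/J(\tau),\qquad|F_{\psi^0}(b_\tau)-\tau|\le2\zeta\sqrt{\tau_*}.$$

*Proof.* We use only log-concavity, so by reflection it suffices to treat $\tau\le1/2$. Write $J=J(\tau)$. By concavity, $J(\cdot)\in[J/2,3J/2]$ on $[\tau/2,3\tau/2]$. Hence, within distance $t_0:=\tau/(3J)$ of $Q(\tau)$, the noise density lies in $[J/2,3J/2]$ and its distribution function is at most $3\tau/2$.

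Put $r=\zeta\sqrt\tau/J$. Since $\tau\ge\epsilon$, the bound $\|\Delta\|_*\le r$ implies $|X_n^\top\Delta|\le r\sqrt s\le t_0$. Let $e_n'=e_n-Q(\tau)$ and $\varphi_n(t)=\varrho_\tau(e_n'-t)-\varrho_\tau(e_n')$. On $|t|\le t_0$, we have $\mathbb E\varphi_n(t)\ge Jt^2/4$. On the same interval, $\varphi_n$ is Lipschitz with constant $\omega_n:=\tau\vee\mathbb 1\{e_n'\le t_0\}$, and $\mathbb E\omega_n^2\le2\tau$. Define
$$W:=\sup_{\|\Delta\|_*\le r}\Big|\frac1N\sum_n(\varphi_n-\mathbb E\varphi_n)(X_n^\top\Delta)\Big|.$$

Let $\varepsilon_n$ be independent random signs. Symmetrization and contraction (Ledoux & Talagrand, 1991), followed by (10) and Bernstein's maximal inequality, give
$$\mathbb EW\le4\,\mathbb E\sup_{\|\Delta\|_*\le r}\Big|\frac1N\sum_n\varepsilon_n\omega_nX_n^\top\Delta\Big|\le Cr\Big(\sqrt{\frac{\tau d}N}+\frac{\sqrt s\,d}N\Big).$$

For independent centered summands bounded by $b$, with total variance at most $v$, Talagrand's inequality gives $W\le2\mathbb EW+C(\sqrt{vx}+bx)$ with probability at least $1-e^{-x}$ (Klein & Rio, 2005). Take $b=2r\sqrt s/N$, $v=2\tau r^2/N$ and $x=3d$. Since $\tau\ge sd/N$, we obtain $W\le C_0r\sqrt{\tau d/N}$ for an absolute $C_0\ge1$. This holds at all levels with probability at least $1-2Ne^{-3d}\ge1-e^{-d}$.

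Choose $A_1=2C_0$ and $A_2=43A_1$, and put $\Lambda=A_1\sqrt{\tau d/N}$. Suppose that $\|\Delta\|_*=r$, and write $a=\|\mathbf X\Delta\|_N$, so that $\|\Delta\|_1\ge\sqrt s(r-a)$. By (11), moving by $\Delta$ from $\beta^0+Q(\tau)\mathbf u_1$ increases the objective by at least
$$\frac{Ja^2}4+\Lambda\Big(\frac{3r}{14}-\frac{3a}\kappa\Big)\ge\frac{3\Lambda r}{14}-\frac{9\Lambda^2}{\kappa^2J}>0.$$
By convexity, $\|\Delta_\tau\|_*\le r$. Finally, $|b_\tau-\mu^0-Q(\tau)|\le\|\mathbf X\Delta_\tau\|_N\le r\le t_0$. The upper bound on the density gives the second claim. ∎

### D.2 Main Argument

We work on the event of Proposition 5, where $\psi^0$ is feasible in Step 2. We choose $A_3\ge128$ large, and then the upper bound on $\epsilon$ small.

*Step 1: the margin condition.* Let $u=F_{\psi^0}(y)$ satisfy $u_*\ge32\epsilon$. Choose $\tau_\pm\in\mathcal T$ with
$$4\zeta\sqrt{u_*}\le\pm(\tau_\pm-u)\le5\zeta\sqrt{u_*}.$$
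Both $F_{\psi^0}(b_{\tau_\pm})$ and $F_{\check\psi}(b_{\tau_\pm})$ lie within $3\zeta\sqrt{u_*}$ of $\tau_\pm$. Hence $b_{\tau_-}<y<b_{\tau_+}$ and $|F_{\check\psi}(y)-u|\le8\zeta\sqrt{u_*}$. Thus Proposition 3 applies to $\check\psi$ with $(8\zeta,32\epsilon)$.

By Step 4 of the algorithm,
$$X_n^\top(\hat\beta-\beta^0)=\hat\mu-\mu^0+t_n,\qquad t_n:=(X_n-\bar X)^\top\Delta_{\hat\tau}.$$
We have $\|t\|_N\le\|\Delta_{\hat\tau}\|_*$ and $|t_n|\le2\sqrt s\|\Delta_{\hat\tau}\|_*$. The slope error is at most $\sqrt s\|\Delta_{\hat\tau}\|_*$. The intercept error is at most the slope error plus $|\hat\mu-\mu^0|$.

*Step 2: the case $w^0\ge w_*$.* Here $\|\check\psi-\psi^0\|_2\le C\zeta$, so $\check w\ge w_*/2$ and no correction is made. By concavity, $J(\hat\tau)\ge\hat\tau_*\phi(0)\ge c$, so $\|\Delta_{\hat\tau}\|_*\le C\zeta$. Proposition 1(a) gives $\bar{\mathcal E}\le C\zeta^2$. The coefficient bounds follow from Step 1.

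*Step 3: the slopes when $w^0<w_*$.* In this step, $C$ does not depend on $A_3$. Proposition 3 gives $\check\alpha>0$, $|\check\sigma-1|\le C\sqrt\epsilon$ and
$$|\check\xi-\xi^0|+|\check w-w^0|\le C\sqrt{\epsilon(w^0+\epsilon)}\le w^0/4+C\epsilon. \tag{12}$$
If no correction is made, (12) implies $w^0\ge A_3\sqrt\epsilon/2$ and $\hat w/w^0\in[1/2,3/2]$. Conversely, no correction is made if $w^0\ge2A_3\sqrt\epsilon$, which is the condition $(\alpha^0)^4\epsilon\le1/(4A_3^2)$. With or without the correction,
$$(w^0/2)\vee\epsilon\le\hat w\le\tfrac32w^0+2A_3\epsilon. \tag{13}$$

Let $Z\sim g_{w^0}$. Proposition 4(c) gives $\mathbb P(Z\le w^0/2)\le w^0/2$ and $g_{w^0}(w^0/2)\ge\phi(2)$. Also, $J(1/2)\ge\phi(0)/2$. By concavity, $J\ge\phi(2)$ on $[w^0/2,1/2]$. Since $\hat\tau\in[\hat w,2\hat w]$ lies in this interval,
$$\|\Delta_{\hat\tau}\|_*\le C\zeta\sqrt{\hat w},\qquad|\check\xi-\xi^0|+\max_n|t_n|\le C\sqrt{\epsilon\hat w}. \tag{14}$$
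Together with (13), this proves (6).

*Step 4: the excess risk when $w^0<w_*$.* The error of the edge in row $n$ is $\xi_n:=\hat\xi-\xi^0+t_n$. Without the correction,
$$|\xi_n|\le C\sqrt{\epsilon w^0}\le(2C/A_3)(w^0)^{3/2}\le c_1(w^0)^{3/2}.$$
Propositions 2(a) and 3(b), with (14), then give $\bar{\mathcal E}\le C\zeta^2$.

With the correction, (14) gives
$$-3A_3\sqrt{\epsilon\hat w}\le\xi_n\le-\tfrac14A_3\sqrt{\epsilon\hat w}.$$
We now fix $A_3$, and note that $|\hat w-w^0|\le C\sqrt{\epsilon\hat w}$. If $\hat w\le2w^0$, Proposition 2(a) gives $\bar{\mathcal E}\le C\epsilon$. Otherwise, (13) gives $\hat w\le8A_3\epsilon$, so $-C\epsilon\le\xi_n\le-\hat w$. Proposition 2(b) then gives $\bar{\mathcal E}\le C\epsilon$.

Finally, $\mu=\xi+\sigma\rho\sqrt w$ is Lipschitz in $(\xi,\sigma,\sqrt w)$ on the relevant range. Each of these three coordinates has error at most $C\sqrt\epsilon$. Thus $|\hat\mu-\mu^0|\le C\sqrt\epsilon$, which bounds the intercept error. ∎

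## E Proof of Theorem 3

Taking $c$ small in the hypothesis makes $N$ and $P$ as large as needed. Put $k=s-1$. Choose $k$ disjoint blocks in $\{2,\dots,P\}$, each of size $B=\lfloor(P-1)/k\rfloor\ge P^{2/3}$.

### E.1 Designs and Upper Bounds

By Hoeffding's inequality, for at least 99% of sign designs, every entry of $\mathbf X^\top\mathbf X/N-I$ is at most $1/(100s)$ in absolute value. For these designs,
$$\|\mathbf X\Delta\|_N^2\ge\|\Delta\|_2^2/2\quad\text{whenever }\|\Delta\|_1\le7\sqrt s\|\Delta\|_2. \tag{15}$$
This proves (a). Since $d\asymp s\log P$ and $\epsilon\asymp K_*^{-4}$, Theorem 2 gives both upper bounds in (b).

### E.2 Lower Bounds by Fano's Inequality

Take $\sigma^0=1$ and a design satisfying (15). Since $q_\alpha'-1$ is odd, the Fisher information for location is
$$I_\alpha=\int\frac{v^2\phi(v)}{q_\alpha'(v)}dv=\int\frac{v^2\phi(v)}{1-(q_\alpha'(v)-1)^2}dv\le1+3\alpha^2.$$

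Independently in each block, choose one coordinate uniformly and give it the value $\pm a$ with a random sign, where $a^2=\log P/\{16N(1+3\alpha^2)\}$. Set all other coefficients to zero. Each $y_n$ is then $a$ times a sum of $k$ independent signs, plus noise.

Given the other signs, the mutual information between one sign and $y_n$ is at most
$$\frac12\int\frac{(f_+-f_-)^2}{f_++f_-}\le h^2(f_+,f_-)\le a^2I_\alpha,$$
where $f_\pm$ are the shifts of the noise density by $\pm a$. By independence and the chain rule, $I(\beta;y)\le Nka^2I_\alpha\le k\log P/16$.

Call an estimate successful if its slope error is at most $ka/2$. If one estimate is successful for two values of $\beta$, these values agree in at least $k/2$ blocks. Hence any fixed estimate is successful with prior probability at most $2^k(2B)^{-k/2}\le P^{-k/4}$. Fano's inequality bounds the success probability of any estimator by
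$$\frac{I(\beta;y)+\log2}{(k/4)\log P}\le\frac12.$$
This proves (c).

For the first lower bound in (b), take $\alpha=0$ and define success by $\bar{\mathcal E}\le ka^2/64$. Suppose that an estimate is successful for $\beta$ and $\beta'$. By the triangle inequality, their average squared Hellinger distance is at most $ka^2/16$. Unit normal densities with means $t,t'$ satisfy $h^2\ge(t-t')^2/8$ when $|t-t'|\le1$, and here $|t-t'|\le2ka\le1$. By (15), $\|\beta-\beta'\|_2^2\le ka^2$. The two vectors again agree in at least $k/2$ blocks, so the same argument gives $\mathcal R_K\ge cs\log P/N$ for every $K$.

### E.3 Lower Bound above the Critical Skewness

The idea is that the data cannot exclude an outward shift of the edge in any particular row. An estimator must therefore protect every row, and it pays for this in most of them.

For a small absolute constant $c_2$, put
$$w:=\frac k8\sqrt{\frac{c_2\log P}N},\qquad a:=\sqrt{\frac{c_2w\log P}N},\qquad\gamma:=ka=8w^{3/2}.$$
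The hypothesis gives $w\le\sqrt c/(\log N)^3$. Take $\sigma^0=1$ and $\alpha^0=w^{-1/2}\le CK_*$. Choose the intercept so that $y_n=t_n+Z_n$, where $t_n=\sum_{p\ge2}X_{np}\beta_p$ and $Z_n\sim g:=g_w$. For a small absolute constant $c_3$, let
$$R:=c_3\gamma^2/w=64c_3w^2\asymp s^2\log P/N.$$

*Step 1: no fitted density serves two edges.* We claim that, for all $t\ge0$ and all $\psi'$,
$$\mathrm{KL}(g(\cdot-t)\|f_{\psi'})\le R\quad\Longrightarrow\quad\mathrm{KL}(g(\cdot+\gamma)\|f_{\psi'})>N. \tag{16}$$
Under the premise, the square roots of the two probabilities of any event differ by at most $\sqrt R$. Hence (4) holds with $\zeta=3\sqrt R$ and $\epsilon=9R$. Proposition 3(b) gives $\alpha'>0$, $\sigma'\in[1/2,2]$ and
$$|\xi'-t|+|w'-w|\le C\sqrt{c_3}\,\gamma\le\gamma/2.$$
In particular, $\xi'\ge-\gamma/2$ and $w'\le2w$.

Let $Z\sim g$. By Proposition 4(c), the event $\{\gamma/8\le Z\le\gamma/4\}$ has probability at least $c\gamma e^{-1/(2w)}$. On this event, $z:=(Z-\gamma-\xi')/\sigma'\le-\gamma/8$. Proposition 4(b) then gives $v_{w'}(z)^2\ge c\gamma^2e^{1/w}$. As in (8), the second divergence in (16) is at least $c\gamma^3e^{1/(2w)}-2$, which exceeds $N$.

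*Step 2: a variance bound.* Let $T$ be $a$ times a sum of $k$ independent signs, so that $|T|\le\gamma$. Put $\bar g(y)=\mathbb Eg(y-T)$. We claim that
$$\mathcal I:=\int\frac{\operatorname{Var}g(y-T)}{\bar g(y)}dy\le\frac{Cka^2}w+\frac1{N^2}. \tag{17}$$

For $y\ge w^{7/6}$, put $\Psi(y)=y+w^2/y^3$. Here $\gamma\le y/2$, so Proposition 4(a) gives
$$|\log g(y-T)-\log g(y)|\le C|T|\Psi(y)\le C(1+y).$$
The integrand in (17) is therefore at most $Cka^2\Psi(y)^2e^{Cy}g(y)$. By Proposition 4(d) and the Gaussian upper tail of $g$, its integral over this range is at most $Cka^2/w$.

For $y<w^{7/6}$, the point $y+\gamma$ lies to the left of the mode $\rho\sqrt w$. The integrand is thus at most $\max_{|t|\le\gamma}g(y-t)=g(y+\gamma)$. By Proposition 4(c), this range contributes at most
$$\mathbb P(Z\le2w^{7/6})\le C\exp(-w^{-1/3}/256)\le N^{-2}.$$
This proves (17). For small $c_2$, it follows that $N\mathcal I/k\le(\log P)/6$.

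*Step 3: indistinguishable priors.* Let the design be uniformly random. For a sign vector $\nu$, let $\pi_\nu$ be the prior that independently chooses one uniform index $p$ in each block and sets $\beta_p=a\nu_p$. All other slopes are zero. Let $\mathbb Q$ be the law under which the responses are independent with density $\bar g$ and independent of the design.

Two draws from $\pi_\nu$ share $j\sim\mathrm{Bin}(k,1/B)$ indices. For a symmetric function of $k$ independent signs, the conditional expectation given $j$ of them has at most $j/k$ times the total variance (Hoeffding, 1948). Indeed, conditioning retains a fraction $\binom jl/\binom kl\le j/k$ of the Walsh terms of each degree $l\ge1$.

Apply this to $g(y-T)$. Under $\mathbb Q$, the product of the two likelihood ratios for one row has mean at most $1+j\mathcal I/k$. Thus, for fixed $\nu$ and up to $N$ rows, the $\chi^2$-divergence of the mixture from $\mathbb Q$ satisfies
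$$1+\chi^2\le\mathbb EP^{j/6}\le(1+P^{1/6}/B)^k\le\exp(P^{-1/6}). \tag{18}$$

Let $\mathbb P_0$ be the joint law under the prior $(\pi_{\mathbf 1}+\pi_{-\mathbf 1})/2$. Let $\mathbb P_n$ be the joint law under the prior $\pi_{-X_n}$, for which $t_n=-\gamma$. Conditionally on $X_n$, (18) applies to the other rows. The response $y_n$ is independent of those rows. By unimodality, its density $g(\cdot+\gamma)$ is within $2\gamma\phi(0)$ of $\bar g$ in total variation.

Hence the laws of the data under $\mathbb P_n$ and $\mathbb P_0$ are within $10^{-4}$ in total variation. They have the same design marginal. By Markov's inequality, for at least 99% of designs, the conditional laws of the responses satisfy
$$\frac1N\sum_n\mathrm{TV}(\mathbb P_n^{\mathbf X},\mathbb P_0^{\mathbf X})\le0.01. \tag{19}$$

*Step 4: conclusion.* Fix a design satisfying (19). Suppose that an estimator has $\bar{\mathcal E}\le R/4$ with probability at least $0.9$ throughout $\Theta_K$. Let $\hat f_n$ be its fitted density in row $n$, and put
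$$\mathcal A_n:=\{\mathrm{KL}(g(\cdot+\gamma)\|\hat f_n)\le N\}.$$
Since $R\le1$, we have $\mathbb P_n^{\mathbf X}(\mathcal A_n)\ge0.9$. By symmetry of the prior, $\mathbb P_0^{\mathbf X}(t_n\ge0)\ge1/2$. Therefore (19) gives
$$\frac1N\sum_n\mathbb P_0^{\mathbf X}(\mathcal A_n\cap\{t_n\ge0\})\ge0.39.$$

By (16), the excess risk in row $n$ exceeds $R$ on this event. However, $\bar{\mathcal E}\le R/4$ allows this in at most a quarter of the rows. The expected fraction of such rows is thus at most $0.25+0.1<0.39$, a contradiction. Hence $\mathcal R_K\ge R/4$ for $K\ge CK_*$.

At least 98% of sign designs satisfy both (15) and (19), which proves the theorem. ∎
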